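# THE NUMBER OF BREAKPOINTS IN PARAMETRIC BIPARTITE NETWORK FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum-cost flows in a bipartite network with $n$ vertices, $n_1$ of them on the smaller side, when every edge cost is a linear function of a parameter $\lambda$ with arbitrary real coefficients. The optimal cost is piecewise linear in $\lambda$. For fixed $n_1$, counting cycles shows that it has $O(n^{n_1})$ breakpoints. We show that when the capacities are small integers, $n_1$ can be removed from the exponent. If supplies and capacities are integers and the capacities sum to $M$, then for fixed $n_1$ and $\epsilon>0$ the number of breakpoints is $O(M^{2+\epsilon})$, and it is also $O(n^4M^{1+\epsilon})$. In particular, assigning $n$ items to any fixed number of bins of prescribed sizes gives $O(n^{2+\epsilon})$ breakpoints. The dependence on the capacities is necessary: for even $n_1$ there are networks with $\Omega(n^{n_1/2+1})$ breakpoints and $M=O(n^{n_1/2+1})$. The nearly quadratic bound extends to integer programs with blocks of bounded size and a fixed number of linking constraints with bounded coefficients.

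**Key words.** Network flow, bipartite graphs, parametric minimum-cost flow, breakpoints, assignment problem, levels in line arrangements

**AMS subject classifications.** 90B10, 90C31, 52C45

## 1. Introduction.

Let $G=(V,E)$ be a bipartite network with sides $V_1$ and $V_2$, and write $n=|V|$, $n_1=|V_1|$ and $n_2=|V_2|$. We are interested in *unbalanced* networks, in which $n_1$ is much smaller than $n_2$. Gusfield, Martel, and Fernández-Baca [10] and Ahuja, Orlin, Stein, and Tarjan [1] showed that on such networks $n_1$ can take the place of $n$ in many running times. The latter paper treats minimum-cost flows, and it separately treats the monotone parametric maximum flow problem of Gallo, Grigoriadis, and Tarjan [8]. We consider the two together. Suppose that the edge costs are linear in a parameter $\lambda$. *Does a small side limit the number of breakpoints of the optimal cost?*

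For maximum flows the corresponding question is easy, even without monotonicity. Once $V_1$ has been divided by a cut, each vertex of $V_2$ chooses the cheaper of its two sides. Hence, for nonnegative linear capacities, the minimum cut function has at most $2^{n_1}(n_2+1)$ pieces.

With costs the question is harder. In general networks the number of breakpoints can be exponential, as shown by Zadeh [16], Carstensen [2], and Ruhe [14]; see the survey [11]. In a bipartite network, each breakpoint is a zero of the cost of a simple cycle, so for fixed $n_1$ there are $O(n^{n_1})$ of them. This is an instance of the edge-direction method of Onn and Rothblum [12]. It is the best bound we know of for $n_1\ge3$, even with unit capacities. The extension of that method to block-structured integer programs [5] also has an exponent that depends on the constraint matrix. For $n_1=2$ and unit capacities, the problem contains the level problem for $n$ lines in the plane. There Dey [6] proved an upper bound of $O(n^{4/3})$, and Tóth [15] a lower bound of $ne^{\Omega(\sqrt{\log n})}$.

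We show that for unit capacities the exponent is at most $2+\epsilon$, whatever the fixed value of $n_1$. More generally, for integer data the number of breakpoints is bounded by a polynomial in the total capacity $M$ whose degree is an absolute constant. Table 1.1 lists the results. The hidden constants depend on $n_1$ and $\epsilon$, and we do not estimate them. We do not improve Dey's bound for $n_1=2$.

| Capacities | Counting cycles | New upper bound | Lower bound |
|---|---|---|---|
| Unit | $n^{n_1}$ | $n^{2+\epsilon}$ | $ne^{\Omega(\sqrt{\log n})}$ [15] |
| Integers with sum $M$ | $n^{n_1}$ | $\min\{M^{2+\epsilon},\,n^4M^{1+\epsilon}\}$ | $M$, for some $M=\Theta(n^{n_1/2+1})$ and even $n_1$ |

TABLE 1.1. *Numbers of breakpoints for fixed $n_1\ge2$ and $\epsilon>0$, with integer supplies and arbitrary real linear costs.*

The proof has three parts. The cost of rerouting the flow through one vertex of $V_2$ is a line in $\lambda$, and reroutings combine into cycles of boundedly many kinds. First we show that, away from the crossings of a sample of these lines and from a few further points, some frequently used kind of cycle cannot be undone by the others. A potential function then cuts the parameter range into pieces from which that kind has essentially disappeared. After a constant number of such rounds, little happens in any piece. Multiplying the piece counts of the rounds would put $n_1$ back into the exponent, so the last part is an induction on scale that avoids this.

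We use several standard tools: finite sets of minimal relations as in Graver [9], random sampling as in Clarkson and Shor [3], and a proximity argument in the style of Cook et al. [4]. Our lower bound is an adaptation of Zadeh's construction. We assume familiarity with linear programming duality.

## 2. Preliminaries.

**2.1. Network Definitions.** The network is directed. It may have opposite edges but has no parallel edges. Edge $e$ has a positive integer capacity $u(e)$ and a cost $c(e)+\lambda g(e)$, where $c(e)$ and $g(e)$ are real. Vertex $v$ has an integer supply $d(v)$. A *flow* satisfies $0\le f\le u$ and has net outflow $d(v)$ at each $v$. We assume that a flow exists. Let $M=\sum_e u(e)$, and let $z(\lambda)$ be the minimum cost of a flow. The function $z$ is concave and piecewise linear. A *breakpoint* is a point at which its slope changes.

**2.2. Selection Problems.** Fix a finite set $\mathcal O$ of *options* and a map $r:\mathcal O\to\mathbf Z^k$. A *selection problem* has $N\ge2$ *items* and a target $d\in\mathbf Z^k$. Item $i$ has a set $\mathcal O_i\subseteq\mathcal O$ of allowed options, and an affine cost $c_{i,o}(\lambda)$ for each $o\in\mathcal O_i$. An *assignment* $x$ chooses $x_i\in\mathcal O_i$ for each $i$ so that $\sum_i r(x_i)=d$. We assume that one exists, and again write $z(\lambda)$ for the minimum total cost.

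The problem is *priced* if for every $\lambda$ there is a vector $p\in\mathbf R^k$ such that, in every optimal assignment, each $x_i$ minimizes $c_{i,o}(\lambda)-p\cdot r(o)$ over $\mathcal O_i$. For distinct $o,o'\in\mathcal O_i$, we call $c_{i,o'}-c_{i,o}$ the *line* of item $i$ with *label* $(o,o')$. Constants may depend on $\mathcal O$, $r$, and $\epsilon$.

LEMMA 2.1. *A parametric flow problem has the same function $z$ as a priced selection problem with $O(M)$ items and $O(n_2)$ distinct lines, where $\mathcal O$ and $r$ depend only on $n_1$.*

*Proof.* Regard each $w\in V_2$ as having all $2n_1$ possible edges, the missing ones with capacity zero. The flows on these edges form a polytope $P(u,\beta)$, where $u$ is the capacity vector and $\beta=d(w)$.

Replace $f(e)$ by $u(e)-f(e)$ on the entering edges. Conservation then says that the variables sum to $\beta'=\beta+\sum_{e\text{ entering}}u(e)$. A linear objective is optimized greedily: in a suitable order, each variable is set to $\min\{u(e),\max\{0,\beta'-u(A)\}\}$, where $A$ is the set of earlier edges.

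The pairs $(u,\beta)$ with $P(u,\beta)\neq\emptyset$ form a pointed cone. The hyperplanes $\beta'=u(A)$, over all $A$, cut it into finitely many closed rational cones, on each of which every greedy solution is linear in $(u,\beta)$. Within one of these cones, therefore, adding parameter vectors corresponds to taking the Minkowski sum of the polytopes. By Gordan's lemma, the integer points of each cone are sums of members of a finite set of nonzero integer points of that cone. Each such generator has total capacity at least one.

Thus we can replace each $w$ by copies with the same edge costs and bounded capacities, without changing $z$. At most $M$ copies are used in all. The copies are the items. An option is an integer flow vector on the edges of a copy, and $r$ records its net flow out of each vertex of $V_1$. Integer optimal flows exist, and optimal vertex potentials supply the prices. The copies of one vertex have at most $|\mathcal O|^2$ distinct lines. □

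Until Section 6 we work with a priced selection problem.

**2.3. Times and Intervals.** Choose one value of $\lambda$ in the interior of each linear piece of $z$, and call these values *times*. For a time $a$, let $x(a)$ be the optimal assignment whose 0–1 incidence vector is lexicographically least. Different times have different assignments. Our task is to count the times.

An *interval* is a nonempty set of consecutive times. An item is *active* in an interval $I$ if its option is not constant on $I$. The *size* of $I$ is its number of active items.

To *cut* an interval at a finite set of real points, we make each time equal to one of the points an interval by itself. The other times are grouped by the open range between the points in which they lie.

**2.4. Patterns and Exchanges.** A *pattern* is a minimal nonempty multiset of labels $(o,o')$ whose vectors $r(o')-r(o)$ sum to zero. By Dickson's lemma there are finitely many patterns. Let $q\ge3$ bound their cardinalities.

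Let $a<b$ be times. An *exchange* from $a$ to $b$ consists of a pattern and, for each of its entries $(o,o')$, an item $i$ with $x_i(a)=o$ and $x_i(b)=o'$. Its *cost* $\varphi$ is the sum of the corresponding lines. A *group* is an exchange whose items are distinct.

The items on which $x(a)$ and $x(b)$ differ can be partitioned into groups. Fix one such partition for every pair $a<b$, and let $\nu_P(a,b)$ be the number of its groups that have pattern $P$.

LEMMA 2.2. *The cost of an exchange from $a$ to $b$ satisfies $\varphi(a)\ge0\ge\varphi(b)$. The cost of a group is not identically zero.*

*Proof.* If $p$ is the price vector at $a$, each line of the exchange has value at least $p\cdot(r(o')-r(o))$ at $a$. These bounds sum to zero. The argument at $b$ is symmetric.

A group can be applied to $x(a)$, and it can be undone in $x(b)$. If its cost were identically zero, both results would be optimal. The change it makes in the incidence vector would then be both lexicographically positive and lexicographically negative. □

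COROLLARY 2.3. *An interval of size $D$ contains $O((D+1)^q)$ times.*

*Proof.* Two consecutive times $a<b$ give a group whose cost has a unique zero, which lies in $[a,b]$. This cost is a sum of at most $q$ lines of active items. Each zero serves at most two consecutive pairs. □

## 3. Heavy Patterns and a Potential Function.

Let $I$ be an interval and $\rho$ a positive integer. A pattern $P$ is *$\rho$-heavy* in $I$ if $\nu_P(a,b)\ge\rho$ for some $a<b$ in $I$.

A *triple* is an ordered triple of distinct options. A triple $(o_1,o_2,o_3)$ is *$\rho$-heavy* in $I$ if there are times $a_1,a_2,a_3\in I$, in any order, such that at least $\rho$ items have option $o_j$ at time $a_j$ for $j=1,2,3$.

Let $\mathcal H(I,\rho)$ be the set of $\rho$-heavy patterns and triples. It can only shrink when $I$ shrinks or $\rho$ grows.

For an antisymmetric function $\omega:\mathcal O\times\mathcal O\to\mathbf R$, let $\omega(P)$ be its sum over the entries of a pattern $P$. For a triple $\tau=(o_1,o_2,o_3)$, let
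$$\omega(\tau)=\omega(o_1,o_2)+\omega(o_2,o_3)+\omega(o_3,o_1).$$
We call a set $\mathcal H$ of patterns and triples *pointed* if some $\omega$ is zero on all its triples, nonnegative on all its patterns, and positive on at least one of its patterns.

LEMMA 3.1. *There is a constant $H\ge1$ with the following property. Suppose that $\mathcal H$ is not pointed, that $\delta\ge0$, and that $|\omega(\tau)|\le\delta$ and $\omega(P)\ge-\delta$ for all triples $\tau$ and patterns $P$ in $\mathcal H$. Then $|\omega(P)|\le H\delta$ for all patterns $P$ in $\mathcal H$.*

*Proof.* The case $\delta=0$ is the definition. Otherwise scale so that $\delta=1$, and maximize $\omega(P)$ subject to the stated inequalities. An improving ray of this linear program would show that $\mathcal H$ is pointed, so the maximum is finite. There are only finitely many choices of $\mathcal H$ and $P$. □

LEMMA 3.2. *The following holds for every sufficiently large integer constant $\kappa$. If $I$ has size $D$ and $\mathcal H(I,\rho)$ is pointed, then $I$ can be partitioned into $O(1+D/\rho)$ intervals $I'$ with $\mathcal H(I',\kappa\rho)\subsetneq\mathcal H(I,\rho)$.*

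*Proof.* For each pointed set, fix a function $\omega$ as in the definition and a pattern $P_0$ of the set with $\omega(P_0)=1$. Use those belonging to $\mathcal H(I,\rho)$, and put
$$\Phi(a,b)=\sum_i\omega(x_i(a),x_i(b)).$$
Let $a_0=\min I$, and let $a<b$ be in $I$. Each pattern that is not heavy occurs fewer than $\rho$ times in the partition for $(a,b)$. Hence, for a constant $C$,
$$\Phi(a,b)\ge\nu_{P_0}(a,b)-C\rho .$$

Next consider $\Phi(a_0,a)+\Phi(a,b)-\Phi(a_0,b)$. An item contributes zero to this expression if two of its three options coincide, or if they form a heavy triple. Every other triple occurs fewer than $\rho$ times. So, after enlarging $C$, the expression has absolute value at most $C\rho$. The potential $\psi(b)=\Phi(a_0,b)$ therefore satisfies
$$\psi(b)-\psi(a)\ge\nu_{P_0}(a,b)-2C\rho. \tag{3.1}$$

Let $\bar\psi(b)$ be the maximum of $\psi(a)$ over $a\le b$ in $I$. Then $\bar\psi$ is nondecreasing and $0\le\bar\psi=O(D)$. By (3.1), $\bar\psi-2C\rho\le\psi\le\bar\psi$.

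Partition $I$ according to the value of $\lfloor\bar\psi/\rho\rfloor$. For $a<b$ in one part, $\psi(b)-\psi(a)<(2C+1)\rho$, and so $\nu_{P_0}(a,b)<(4C+1)\rho$. Thus $P_0$ is not $\kappa\rho$-heavy in any part if $\kappa\ge4C+1$. □

## 4. Calm Intervals.

We now find intervals to which Lemma 3.2 applies.

**4.1. Sampling.** Let $a_0\le a$ be times. Call item $i$ *$\rho$-regular* for $(a_0,a)$ if $x_i(a)=x_i(a_0)$, or if its group in the partition for $(a_0,a)$ has a pattern $P$ with $\nu_P(a_0,a)\ge\rho$. Every item is 1-regular. At most $C_0\rho$ items fail to be $\rho$-regular, where $C_0$ is $q$ times the number of patterns. Fix $\kappa\ge3C_0+1$ large enough for Lemma 3.2.

Let $\mathcal F$ be the family of the following sets of items:

1. the items active in a given interval;
2. the items whose options differ at two given times;
3. for an interval $I$ and a label $(o,o')$, the items that have option $o$ at $\min I$ and option $o'$ at some time in $I$;
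4. for times $a_0\le a_1,a_2,a_3$, options $o_1,o_2,o_3$ (repetitions allowed), and an integer $1\le\rho\le N$, the items that, for each $j$, have option $o_j$ at $a_j$ and are $\rho$-regular for $(a_0,a_j)$.

By Corollary 2.3, $|\mathcal F|=N^{O(1)}$. Let $K=\max\{q,\lceil\log_2(4|\mathcal F|)\rceil\}=O(\log N)$.

LEMMA 4.1. *For every $R\ge1$ there is a set $S$ of items such that*
$$\frac{|X|}{2R}-K\le|S\cap X|\le\frac{2|X|}R+K\qquad\text{for all }X\in\mathcal F .$$

*Proof.* Include each item independently with probability $1/R$. Markov's inequality, applied to $2^{\pm|S\cap X|}$, shows that each inequality fails with probability at most $2^{-K}$. □

Fix $R$ and $S$, and call the members of $S$ *sampled*. Every set in $\mathcal F$ with at least $4KR$ items contains at least $q$ sampled items.

**4.2. Windows and Marks.** Let $\mathcal L$ be a set of $s$ affine functions. A *window* for $\mathcal L$ is a bounded range $(\theta_0,\theta_1)$ in which no two distinct members of $\mathcal L$ meet. In a window we use the coordinate $t=(\lambda-\theta_0)/(\theta_1-\lambda)$, which increases from $0$ to $\infty$. Every affine function $\ell$ satisfies
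$$(1+t)\,\ell(\lambda)=\ell(\theta_0)+t\,\ell(\theta_1). \tag{4.1}$$

A *gap* at $\theta$ is the positive difference between two consecutive distinct values in $\{\ell(\theta):\ell\in\mathcal L\}$. Put $\Gamma=2q(H+1)$ and $\eta=1+1/\Gamma$. A point of the window is a *mark* if its coordinate is an integer power of $\eta$ and lies within a factor $\eta\Gamma s$ of the ratio of some gap at $\theta_0$ to some gap at $\theta_1$. A window has $O(s^2\log(s+2))$ marks.

An interval $I$ is *calm* if it is a single time, or if there are a set $\mathcal L$ and a window for $\mathcal L$ such that:

- $\mathcal L$ contains all lines of the sampled items active in $I$;
- the window contains $I$;
- there is no mark in $[\min I,\max I]$.

A subinterval of a calm interval is calm. The next lemma is the main step of the proof.

LEMMA 4.2. *Let $I$ be calm and let $\rho\ge4KR$. If $\mathcal H=\mathcal H(I,\rho)$ contains a pattern and equals $\mathcal H(I,\kappa\rho)$, then $\mathcal H$ is pointed.*

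*Proof.* Suppose that it is not. Let $a_0=\min I$, and let $t_0<t_1$ be the coordinates of $\min I$ and $\max I$ in the window. We choose some witnesses among the sampled items, bound the spread of their lines in two ways, and deduce that $[t_0,t_1]$ contains a mark.

*Choosing the witnesses.* Each pattern $P\in\mathcal H$ has $\nu_P(a,b)\ge\kappa\rho$ for some $a<b$ in $I$. For each entry of $P$, at least $\kappa\rho-2C_0\rho\ge\rho$ items make that change from $a$ to $b$ and are $\rho$-regular for both $(a_0,a)$ and $(a_0,b)$. At least $q$ of them are sampled. We can therefore choose a group with pattern $P$ made of such sampled items. Call it a *primary group*.

Similarly, for each triple in $\mathcal H$, choose a sampled item that realizes it at three times of $I$ and is $\rho$-regular for each of those times, relative to $a_0$.

Consider an item $i$ just chosen, and a time $a$ used in its choice with $x_i(a)\ne x_i(a_0)$. By regularity, the pattern of its group for $(a_0,a)$ occurs at least $\rho$ times in that partition. This pattern belongs to $\mathcal H$, and each of its entries is realized from $a_0$ to $a$ by some sampled item. So there is an exchange from $a_0$ to $a$ that has this pattern, contains $i$, and uses only sampled items. Choose one for each such $i$ and $a$, and call it a *secondary exchange*. At least one secondary exchange exists.

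The *witness lines* are the lines in the primary groups and secondary exchanges, the lines joining the three options of each item chosen for a triple, and the reverses of all these. They belong to $\mathcal L$. Let $\sigma(\theta)$ be the largest difference at $\theta$ between two witness lines with the same label. Put $\alpha=\sigma(\theta_0)$ and $\beta=\sigma(\theta_1)$.

*The ends of the window.* Let $\theta$ be $\theta_0$ or $\theta_1$. Define an antisymmetric $\omega$ by letting $\omega(o,o')$ be the value at $\theta$ of one witness line with label $(o,o')$, or zero if there is none.

The three lines of an item around a triple sum to zero, so $|\omega(\tau)|\le3\sigma(\theta)$ for each triple $\tau\in\mathcal H$. By Lemma 2.2, the cost of each primary group is nonnegative at $\theta_0$ and nonpositive at $\theta_1$. Hence Lemma 3.1 applies with $\delta=q\sigma(\theta)$, to $\omega$ if $\theta=\theta_0$ and to $-\omega$ if $\theta=\theta_1$. It follows that the cost $\varphi$ of every primary group and every secondary exchange satisfies
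$$|\varphi(\theta_0)|\le\tfrac12\Gamma\alpha,\qquad|\varphi(\theta_1)|\le\tfrac12\Gamma\beta. \tag{4.2}$$
The cost of a group is not identically zero, so $\alpha+\beta>0$.

*The first time of $I$.* Let $p$ be the price vector at $a_0$. Let $h_i(o)\ge0$ be the amount by which $c_{i,o}(a_0)-p\cdot r(o)$ exceeds its minimum over $\mathcal O_i$. The cost at $a_0$ of a secondary exchange is the sum of $h_i(o')$ over its entries $(o,o')$. Let $\mu$ be the largest such cost.

If item $i$ has a witness line $\ell$ with label $(o,o')$, then each of $o$ and $o'$ is either $x_i(a_0)$ or the new option of $i$ in a secondary exchange. Thus $h_i(o)$ and $h_i(o')$ lie in $[0,\mu]$. Consequently $\ell(a_0)$ is within $\mu$ of $p\cdot(r(o')-r(o))$, and $\sigma(a_0)\le2\mu$.

Distinct witness lines do not meet in the window. For the difference of two of them, the two terms on the right of (4.1) therefore do not have opposite signs. This gives
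$$\max\{\alpha,\,t_0\beta\}\le(1+t_0)\,\sigma(a_0)\le2(1+t_0)\mu. \tag{4.3}$$

Take a secondary exchange with $\varphi(a_0)=\mu$, and put $F=\varphi(\theta_0)$ and $F'=-\varphi(\theta_1)$. By Lemma 2.2, $\varphi(\max I)\le0$. So (4.1) gives $F\le t_1F'$ and
$$(1+t_0)\mu=F-t_0F'\le\min\{(t_1-t_0)F',\ (1-t_0/t_1)F\}.$$
Combining this with (4.2) and (4.3), we obtain
$$\max\{\alpha,\,t_0\beta\}\le\Gamma\min\{(t_1-t_0)\beta,\ (1-t_0/t_1)\alpha\}.$$

*Finding a mark.* Since $\alpha+\beta>0$, the last inequality shows that both $\alpha$ and $\beta$ are positive, and that
$$t_1/t_0\ge\eta,\qquad t_0\le\Gamma\alpha/\beta,\qquad t_1\ge\alpha/(\Gamma\beta).$$
The number $\alpha$ is a sum of fewer than $s$ gaps at $\theta_0$, so it lies between the largest of them and $s$ times that gap. The same holds for $\beta$ at $\theta_1$. Hence some $t^*\in[t_0,t_1]$ is within a factor $\Gamma s$ of a ratio of gaps. Because $t_1/t_0\ge\eta$, the range $[t_0,t_1]$ contains a power of $\eta$ within a factor $\eta$ of $t^*$. This is a mark, a contradiction. □

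LEMMA 4.3. *If $I$ is calm, $\rho\ge4KR$, and no pattern is $\rho$-heavy in $I$, then $I$ has size $O(\rho)$.*

*Proof.* We may assume that $I$ has at least two times. Let $a_0=\min I$. For each $a\in I$, the assignments $x(a)$ and $x(a_0)$ differ on at most $C_0\rho$ items. Hence they differ on at most $2C_0\rho/R+K$ sampled items.

Fix a label $(o,o')$. Let $X$ be the set of items that have option $o$ at $a_0$ and option $o'$ at some time in $I$. Order the items of $S\cap X$ by the values of their lines with this label. Break ties by the lexicographic order of the changes that moving them from $o$ to $o'$ makes in the incidence vector. This order is the same throughout the window.

If $S\cap X$ is nonempty, let $j$ be its last item, and let $a\in I$ be a time with $x_j(a)=o'$. No other $i\in S\cap X$ has $x_i(a)=o$. Otherwise, moving $i$ to $o'$ and $j$ back to $o$ would give an assignment that is cheaper than $x(a)$, or equally cheap and lexicographically smaller.

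Thus every item of $S\cap X$ has different options at $a_0$ and $a$, and $|S\cap X|\le2C_0\rho/R+K$. Lemma 4.1 now gives $|X|\le4C_0\rho+4KR=O(\rho)$. Summing over the labels proves the lemma. □

## 5. Counting the Breakpoints.

**5.1. The Cutting Procedure.** Figure 5.1 describes a sequence of partitions of an interval $J$. It is used only in the analysis. The constant $h_0$ is the total number of patterns and triples.

```
procedure cut(J, R)
begin
      choose S as in Lemma 4.1;
(1)   cut J at the crossings of the lines of its active sampled items;
(2)   for each resulting interval I with at least two times do
          choose a window containing I for the lines of the
          sampled items active in I, and cut I at its marks;
      ρ = 4KR;
      repeat h0 times
      begin
(3)       for each current interval I do
              if H(I, ρ) contains a pattern and equals H(I, κρ)
              then partition I by Lemma 3.2;
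          ρ = κρ
      end
end
```

FIG. 5.1. *The procedure* cut

Call each execution of line (1), (2), or (3) a *round*.

LEMMA 5.1. *For some $\Lambda=O(\log^3N)$ with $\Lambda\ge2$, the following hold.*

1. *Lines (1) and (2) each divide an interval of size $D$ into at most $\Lambda(1+D/R)^2$ intervals.*
2. *Line (3) divides an interval of size $D$ into at most $\Lambda(1+D/R)$ intervals.*
3. *Every final interval has size at most $\Lambda R$.*

*If $J$ is already calm, lines (1) and (2) may be omitted.*

*Proof.* An interval of size $D$ has $O(K+D/R)$ active sampled items. Counting crossings and marks gives the first statement. After line (2) every interval is calm. So Lemma 4.2 permits the use of Lemma 3.2 in line (3), which gives the second statement.

After $j$ passes through the loop, each current interval $I$ either has no $\rho$-heavy pattern or satisfies $|\mathcal H(I,\rho)|\le h_0-j$. Indeed, if $I$ has a heavy pattern, then either multiplying $\rho$ by $\kappa$ removes a member of $\mathcal H(I,\rho)$, or Lemma 3.2 removes one. At the end no interval has a heavy pattern, and $\rho=O(KR)$. Lemma 4.3 gives the third statement. □

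**5.2. Induction on the Scale.** Multiplying the bounds of Lemma 5.1 would give an exponent proportional to $h_0$. We do better because only large intervals are divided into many parts, and the procedure at a larger scale shows that large intervals are rare.

LEMMA 5.2. *Let $\gamma'>\gamma\ge1$ and $h$ be constants, and let $\Lambda\ge2$. Suppose that for every power of two $R$ with $1\le R\le N$, an interval $J$ can be partitioned in $h$ rounds into intervals of size at most $\Lambda R$. Suppose also that each round divides an interval of size $D$ into at most $\Lambda(1+D/R)^\gamma$ parts. Then $J$ contains at most $\Lambda^{O(1)}N^{\gamma'}$ times.*

*Proof.* Let $Q(R)$ be the number of final intervals for $R$. Put
$$B=\frac{3^\gamma\Lambda^{1+\gamma}}{1-2^{\gamma-\gamma'}},\qquad\delta_h=1.$$
For $j=h-1,\dots,0$, let $W_j\ge2$ be the least power of two with $BW_j^{\gamma-\gamma'}\le\delta_{j+1}/2$, and put $\delta_j=\delta_{j+1}/(2BW_j^\gamma)$. Then $A=1/\delta_0$ is $\Lambda^{O(1)}$. We prove by downward induction on $R$ that $Q(R)\le A(N/R)^{\gamma'}$.

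Write $Z=A(N/R)^{\gamma'}$, and let $Q_j$ be the number of intervals after $j$ rounds. We show that $Q_j\le\delta_jZ$. This holds for $j=0$, since $Q_0=1$.

Consider the next round. An interval of size at most $\Lambda W_jR$ produces at most $BW_j^\gamma$ parts. Every other interval has size in $(\Lambda WR,\,2\Lambda WR]$ for some $W\in\{W_j,2W_j,4W_j,\dots\}$ with $WR\le N$. Such an interval is too large to lie within one final interval for the scale $WR$, so it contains two consecutive times that are separated at that scale. The current intervals are disjoint. Hence at most $Q(WR)\le ZW^{-\gamma'}$ of them have size in this range. Each produces at most $\Lambda(3\Lambda W)^\gamma$ parts. Summing over $W$ gives
$$Q_{j+1}\le BW_j^\gamma Q_j+BW_j^{\gamma-\gamma'}Z\le\delta_{j+1}Z .$$
Thus $Q(R)=Q_h\le Z$.

Finally, take $R=1$. By Corollary 2.3, each final interval contains $O(\Lambda^q)$ times. □

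THEOREM 5.3. *Fix $\mathcal O$, $r$, and $\epsilon>0$. A priced selection problem with $N$ items has $O(N^{2+\epsilon})$ breakpoints. If it has at most $L\ge1$ distinct lines, it has $O(L^4N^{1+\epsilon})$ breakpoints.*

*Proof.* For the first bound, apply Lemmas 5.1 and 5.2 to the interval of all times, with $\gamma=2$ and $\gamma'=2+\epsilon/2$.

For the second, let $\mathcal L$ be the set of all lines. Cut at their crossings, and then cut each part at the marks of a window for $\mathcal L$. This gives $O(L^4\log N)$ intervals, each of which is calm for every choice of $S$. Apply the two lemmas to each of them, omitting lines (1) and (2), with $\gamma=1$ and $\gamma'=1+\epsilon/2$. □

With Lemma 2.1 we obtain the main result.

THEOREM 5.4. *Fix $n_1$ and $\epsilon>0$. Consider a bipartite network with integer supplies, integer capacities of sum $M$, and arbitrary real edge costs linear in $\lambda$. Its minimum cost has*
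$$O\big(\min\{M^{2+\epsilon},\ n^4M^{1+\epsilon}\}\big)$$
*breakpoints. With unit capacities, it has $O(n^{2+\epsilon})$ breakpoints.*

The method of Eisner and Severance [7] finds all breakpoints with a constant number of minimum-cost flow computations per linear piece. Using Orlin's strongly polynomial algorithm [13] for these, we get the following.

COROLLARY 5.5. *Under the assumptions of Theorem 5.4, the function $z$ can be computed with $O((n+M)^{C})$ arithmetic operations, where $C$ is independent of $n_1$.*

## 6. Problems Without Prices.

Prices need not exist for general integer programs. The first bound of Theorem 5.3 nevertheless survives.

THEOREM 6.1. *Fix $\mathcal O$, $r$, and $\epsilon>0$. Every selection problem with $N$ items has $O(N^{2+\epsilon})$ breakpoints.*

*Proof.* Consider the linear relaxation in which each item chooses a probability distribution on its options. A vertex has at most $N+k$ positive variables. So at most $k$ items are *split*, and these items have at most $2k$ positive variables. Their values solve a nonsingular integer system whose matrix has bounded size and bounded entries. They are therefore multiples of $1/\Delta$ for a constant integer $\Delta$.

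Take the distributions with denominator $\Delta$ as a new set of options, and multiply the resource vectors and the target by $\Delta$. The resulting selection problem has the same optimal value as the relaxation, and it is priced by duality. By Theorem 5.3 it has $O(N^{2+\epsilon})$ breakpoints. Let $q^*$ bound the cardinalities of its patterns.

Divide the real line at these breakpoints and at the $O(N^2)$ crossings of the original lines. It suffices to show that $z$ has $O(1)$ pieces in each resulting open range.

Fix a vertex $y$ that is optimal for the relaxation throughout the range. For $\lambda$ in the range, let $x$ be an optimal assignment that differs from $y$ on as few items as possible. Partition those items into groups, using the patterns of the new problem. The prices show that each group, directed from $y$ to $x$, has nonnegative cost. A group with no split item could therefore be undone in $x$, contrary to the choice of $x$. Hence $x$ and $y$ differ on at most $kq^*$ items.

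For each label $(o,o')$, rank the unsplit items that have option $o$ in $y$ and allow $o'$ by the values of their lines, breaking ties by index. The ranking is constant on the range. Call the first $kq^*$ items the *candidates* for the label.

If $x$ moves a noncandidate from $o$ to $o'$, then some candidate for this label is unmoved. Interchanging their roles does not increase the cost or the number of moved items. Repeating this step yields an optimal assignment that differs from $y$ only on split items and candidates. There are $O(1)$ such assignments for the whole range. □

For example, Theorem 6.1 applies to minimum-cost subgraphs with prescribed degrees in any simple graph, bipartite or not, that has a vertex cover of fixed size. Each vertex outside the cover is an item, as is each edge inside it. The map $r$ records their contributions to the degrees of the vertices in the cover.

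## 7. A Lower Bound.

We now show that the capacities cannot be left out of Theorem 5.4. Zadeh's construction [16] sends flow forward and then backward through a smaller network. We use $h$ alternating passes in place of two. We first allow parallel edges and subdivide them at the end.

Potentials $\pi$ *certify* a flow if every edge $(v,w)$ of cost less than $\pi(w)-\pi(v)$ is saturated and every edge of cost greater than $\pi(w)-\pi(v)$ is empty.

A *gadget of length $Y$* is a network with constant costs, terminals $s$ and $t$, and numbers $0<m_1<\dots<m_Y$, with the following property. For each $y\in\{1,\dots,Y\}$, some potentials with $\pi(t)-\pi(s)=m_y$ certify both an $s$–$t$ flow of value $y-1$ and an $s$–$t$ flow of value $y$. A set of $h$ parallel edges of capacity one and costs $1,\dots,h$ is a gadget of length $h$.

LEMMA 7.1. *A gadget of length $Y$ can be extended to one of length $hY$ by adding two vertices and $2h$ edges of capacity $Y$.*

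*Proof.* Let $T=3m_Y$, and add new terminals $s'$ and $t'$. For $i=0,\dots,h-1$, add two edges of *phase* $i$, each of cost $iT$. They are $(s',s)$ and $(t,t')$ if $i$ is even, and $(s',t)$ and $(s,t')$ if $i$ is odd.

Fix a phase $j$ and an index $y$. Saturate the edges of the earlier phases and leave the later ones empty. Let the old gadget carry $y'\in\{y-1,y\}$. Conservation holds if both edges of phase $j$ carry $y'$ for even $j$, or $Y-y'$ for odd $j$.

Shift the old potentials for $y$ so that $\pi(s)=jT$ for even $j$, or $\pi(t)=jT$ for odd $j$. Put $\pi(s')=0$ and $\pi(t')=2jT+(-1)^jm_y$. The potential rises by exactly $jT$ across the new edges whose phase has the parity of $j$, and by $jT+(-1)^jm_y$ across the other new edges. So both flows are certified. Their values are consecutive integers, and as these values increase, so do the $hY$ numbers $2jT+(-1)^jm_y$. □

THEOREM 7.2. *For every even $n_1\ge2$ and every $h\ge2$, there is a bipartite network with $n_2=n_1h$, zero supplies, and integer capacities of sum $M\le6h^{n_1/2+1}$ that has at least $h^{n_1/2+1}$ breakpoints.*

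*Proof.* By Lemma 7.1 there is a gadget with $n_1$ vertices and length $Y=h^{n_1/2}$. Let $T=3m_Y$. For $i=0,\dots,h-1$, add an edge of capacity $Y$ and cost $iT-\lambda$. It runs from $t$ to $s$ if $i$ is even, and from $s$ to $t$ if $i$ is odd.

Fix $j$ and $y$, let $\lambda=jT+(-1)^jm_y$, and use the gadget's potentials for $y$. The cost of the $i$th new edge, minus the rise in potential across it, is within $2m_Y$ of $(i-j)T$. It is exactly zero for $i=j$.

Saturate the new edges with $i<j$ and leave those with $i>j$ empty. Let the gadget carry $y-1$ or $y$, and let edge $j$ restore conservation. Both resulting circulations are certified, and hence optimal. Their total flows on the new edges differ by one, so their costs have different slopes. Thus $\lambda$ is a breakpoint, and these $hY$ values of $\lambda$ are distinct.

The network has $n_1h$ edges, with total capacity at most $hY+2(h+h^2+\dots+Y)\le3hY$. Subdivide each edge by a vertex of $V_2$, putting its cost on one of the two halves. This doubles the total capacity. □

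For fixed $n_1$, these networks have $n=\Theta(h)$ and at least $M/6$ breakpoints. Since $n_1$ can be arbitrarily large, no bound of the form $O(n^CM^{1-\delta})$ holds with $C$ and $\delta>0$ independent of $n_1$. In this sense the exponent of $M$ in the bound $O(n^4M^{1+\epsilon})$ is optimal up to $\epsilon$.

## 8. Summary and Conclusions.

We have shown that in an unbalanced bipartite network with integer supplies and capacities, the number of breakpoints under linear costs is bounded by a polynomial in the total capacity whose degree does not depend on $n_1$. With large capacities, the worst-case exponent of $n$ grows linearly with $n_1$. As with the algorithms of [1], the upper bounds carry over to networks that have a vertex cover of size $n_1$: subdividing the edges inside the cover makes such a network bipartite.

Three questions remain. The first is whether the unit-capacity bound can be made subquadratic for every fixed $n_1$, or even brought down to the bound for levels of lines. The only quadratic steps in our argument are lines (1) and (2) of Figure 5.1. The second is how the hidden constant must grow with $n_1$. The third is the true exponent for unrestricted capacities, which for even $n_1$ lies between $n_1/2+1$ and $n_1$.

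## REFERENCES

[1] R. K. Ahuja, J. B. Orlin, C. Stein, and R. E. Tarjan, *Improved algorithms for bipartite network flow*, SIAM J. Comput., 23 (1994), pp. 906–933.

[2] P. J. Carstensen, *Complexity of some parametric integer and network programming problems*, Math. Programming, 26 (1983), pp. 64–75.

[3] K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom., 4 (1989), pp. 387–421.

[4] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Programming, 34 (1986), pp. 251–264.

[5] J. A. De Loera, R. Hemmecke, S. Onn, U. G. Rothblum, and R. Weismantel, *Convex integer maximization via Graver bases*, J. Pure Appl. Algebra, 213 (2009), pp. 1569–1577.

[6] T. K. Dey, *Improved bounds for planar k-sets and related problems*, Discrete Comput. Geom., 19 (1998), pp. 373–382.

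[7] M. J. Eisner and D. G. Severance, *Mathematical techniques for efficient record segmentation in large shared databases*, J. ACM, 23 (1976), pp. 619–635.

[8] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan, *A fast parametric maximum flow algorithm and applications*, SIAM J. Comput., 18 (1989), pp. 30–55.

[9] J. E. Graver, *On the foundations of linear and integer linear programming I*, Math. Programming, 9 (1975), pp. 207–226.

[10] D. Gusfield, C. Martel, and D. Fernández-Baca, *Fast algorithms for bipartite network flow*, SIAM J. Comput., 16 (1987), pp. 237–251.

[11] L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann, *A survey of exact and approximation algorithms for linear-parametric optimization problems*, arXiv:2501.11544, 2025.

[12] S. Onn and U. G. Rothblum, *Convex combinatorial optimization*, Discrete Comput. Geom., 32 (2004), pp. 549–566.

[13] J. B. Orlin, *A faster strongly polynomial minimum cost flow algorithm*, Oper. Res., 41 (1993), pp. 338–350.

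[14] G. Ruhe, *Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh*, Z. Oper. Res., 32 (1988), pp. 9–27.

[15] G. Tóth, *Point sets with many k-sets*, Discrete Comput. Geom., 26 (2001), pp. 187–194.

[16] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Programming, 5 (1973), pp. 255–266.
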